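# An FPTAS for the k-Subset-Sums Ratio Problem That Beats Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *$k$-subset-sums ratio* problem, the goal is to pick $k$ disjoint sets from $n$ given numbers so that the largest sum is as close as possible, in ratio, to the smallest. For fixed $k\ge3$, the known approximation schemes take time $O(n^{2k}/\epsilon^{k-1})$ and $\tilde O(n/\epsilon^{3k-1})$. The exponent $k-1$ is the dimension of the natural dynamic programming table, and it had been beaten only for $k=2$, by Bringmann [SODA 2024]. We beat it for every fixed $k$, with a deterministic scheme that takes time $O(n/\epsilon^{k-1-\delta_k})$ on sorted input, where $\delta_k=\Omega(k^{-37})$. The scheme reduces the input to windows of $O(\log(1/\epsilon))$ numbers, and solves each window by evaluating a Fourier sum without visiting most of its terms. We also show that, for randomized algorithms, the exponent of $1/\epsilon$ can be made arbitrarily small if and only if Subset Sum can be solved in subexponential time.

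## 1 Introduction

This paper is about the following problem, in which $k\ge2$ is a constant.

**$k$-subset-sums ratio problem ($k$-SSR)** Given positive integers $a_1\le\dots\le a_n$ with $n\ge k$, find pairwise disjoint nonempty sets $S_1,\dots,S_k\subseteq\{1,\dots,n\}$ that minimize

$$\frac{\max_j s_j}{\min_j s_j},\qquad\text{where } s_j=\sum_{i\in S_j}a_i .$$

The case $k=2$ is due to Woeginger and Yu [1], and Bazgan et al. [2] gave its first fully polynomial-time approximation scheme (FPTAS). Nanongkai [3] found a much simpler one by fixing the largest element of each set before rounding. He asked for a better running time, and for extensions to variations such as the problem of $k$ equal-sum subsets [4]. For $k=2$, the time was improved to $O(n^4/\epsilon)$ by Melissinos and Pagourtzis [5] and to $O(n/\epsilon^{0.9386})$ by Bringmann [6]. The last bound is smaller than the table of the dynamic program, which has about $1/\epsilon$ entries.

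For $k\ge3$, Kanellopoulos et al. [7] gave two schemes, with running times $O(n^{2k}/\epsilon^{k-1})$ and $\tilde O(n/\epsilon^{3k-1})$. The exponent $k-1$ comes from tracking $k-1$ differences of sums, and it also appears in the recent FPTAS for scheduling on $k$ related machines [8]. They point out that Bringmann's ideas do not seem to reach $k>2$: the pigeonhole principle gives $k$ sets with nearly equal sums, but these sets cannot be made disjoint by removing their intersection.

We show that the table can nevertheless be beaten for every $k$.

**Theorem 1.** *For every fixed $k\ge2$ there is a deterministic algorithm that, given a sorted instance of $k$-SSR and $0<\epsilon\le1$, finds a $(1+\epsilon)$-approximate solution in time $O(n/\epsilon^{k-1-\delta_k})$. Here $\delta_k\ge c\,k^{-37}$ for an absolute constant $c>0$.*

As in [6], an arithmetic operation on input numbers, including rounding, takes unit time. We use only $n\cdot\mathrm{polylog}(1/\epsilon)$ such operations, and all other numbers have $\mathrm{polylog}(1/\epsilon)$ bits. Hidden constants in running times depend on $k$. For $k=2$ the theorem is weaker than [6]. For every $k\ge3$ it improves on both schemes of [7].

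Bringmann also asked whether some positive power of $1/\epsilon$ is necessary. The Exponential Time Hypothesis, the usual basis for such a claim, has been refuted (see [9]). Our reductions identify the assumption that is needed. Below, $|I|$ is the bit length of the input.

**Theorem 2.** *Fix $k\ge2$. For randomized algorithms with bounded error, the following are equivalent.*

*(a) For every $\eta>0$, $k$-SSR can be $(1+\epsilon)$-approximated in time $|I|^{O(1)}/\epsilon^{\eta}$.*

*(b) For every $\eta>0$, Subset Sum on $n$ numbers can be solved in time $|I|^{O(1)}2^{\eta n}$.*

The main idea behind Theorem 1 is that only $O(\log(1/\epsilon))$ numbers matter at a time. With so few numbers, we can give up all the special structure of $k$-SSR and solve a more general problem.

**Multiple-choice sum problem** Given a power of four $P$, nonempty sets $B_1,\dots,B_n\subseteq\mathbb Z_P$ and a target $t\in\mathbb Z_P$, choose one element from each set so that the choices sum to $t$, or report that this is impossible.

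Section 2 solves this problem in time polynomially smaller than $P$, when there are $O(\log P)$ sets of bounded size. Section 3 reduces $k$-SSR to such instances, with $P$ close to $1/\epsilon^{k-1}$. Section 4 proves Theorem 2.

Several ingredients are borrowed. Counting subset sums by a Fourier sum is classical; see [10]. Estimating a counter from a sample and interpolating around the estimate is the method of Alman and Williams [11, 12]. Splitting a kernel into a Taylor expansion and a sparse correction goes back to the fast multipole method [13]. Savings that shrink as the density grows are familiar from counting orthogonal vectors [14]. The recent Subset Sum algorithms that beat $2^{n/2}$ [15, 16] address a different regime.

In Section 3, the scaling step follows [3], the use of windows follows [6], and the treatment of large singletons follows [7]. The link between sunflowers and equal subset sums is due to Erdős and Sárközy [17]. The proof of the Erdős–Szemerédi sunflower conjecture by Bucić, He and Lee [18] already gives a $k$-fold pigeonhole principle of the kind we need, with $k^3$ in place of our $k^2$. We include a short direct proof, based on the rank bound for the Sperner capacity of a cycle [19, 20]. Either version, combined with the first scheme of [7], leads to time $\tilde O(n/\epsilon^{k-1})$. Section 2 is what takes us below that.

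## 2 Pseudo-polynomial Time Algorithm

In this section $n$ is the number of sets. We write $\log$ for the binary logarithm and $\mathbf e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Hidden constants may depend on the parameter $C$ below, and $\tilde O$ hides powers of $\log P$.

**Theorem 3.** *Let $C$ be an integer larger than a suitable absolute constant, and let $\delta=C^{-38}$. Instances of the multiple-choice sum problem with $n\le C\log P$ and all $|B_i|\le C$ can be solved deterministically in time $O(P^{1-\delta})$.*

It suffices to decide feasibility in time $\tilde O(P^{1-2\delta})$, because we can then fix the choices one at a time. We may assume that $P$ is large in terms of $C$. Translate the sets and the target so that $0\in B_i$ for all $i$. Add copies of $\{0\}$ until $n$ is the least multiple of $C^{11}$ that is at least $C\log P$. We use the parameters

$$\lambda=\frac1{4C},\quad b=C^4,\quad r=C^7,\quad g=C^2,\quad d=\frac n{C^3},\quad D=\frac n{C^{11}},\quad J=8Cn .$$

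For $\xi\in\mathbb Z_P$, define

$$w_i(\xi)=\lambda\sum_{z\in B_i\setminus\{0\}}\mathbf e(\xi z/P),\qquad K(\xi)=\prod_{i=1}^n\bigl(1+w_i(\xi)\bigr),\qquad Z=\frac1P\sum_{\xi\in\mathbb Z_P}\mathbf e(-\xi t/P)K(\xi).$$

By orthogonality of characters, each solution contributes $\lambda^u$ to $Z$, where $u$ is its number of nonzero choices, and nothing else contributes. So $Z=0$ if there is no solution, and $Z\ge\lambda^n$ otherwise. We will compute $Z$ to within $\lambda^n/3$.

Let $N=\sqrt P$, and identify $\xi=x+Ny$ with the pair $(x,y)$, where $0\le x,y<N$. A function of the form $f(x)f'(y)$ can be summed over all $P$ pairs with only $O(N)$ evaluations. We will construct a short sum $\tilde K$ of such functions that is close to $K$ outside a small set of *exceptional* pairs. Algorithm 1 then estimates $Z$.

**Algorithm 1** Decide whether $t\in B_1+\dots+B_n$

1. List the exceptional pairs (Lemma 5).
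2. Compute $Z_1=\sum_\xi\mathbf e(-\xi t/P)\tilde K(\xi)$ over all pairs, using the product form of $\tilde K$.
3. Compute $Z_2=\sum_\xi\mathbf e(-\xi t/P)\bigl(K(\xi)-\tilde K(\xi)\bigr)$ over the exceptional pairs, term by term.
4. Answer yes if and only if $|Z_1+Z_2|/P>\lambda^n/2$.

The construction rests on three lemmas. The first says that a constant number of counters nearly determine

$$F=\sum_{i=1}^n\ln(1+w_i).$$

Here $|w_i|\le1/4$, so the principal logarithms are defined and have absolute value at most $1/3$. Also $K=e^F$.

The *label of $x$ at $i$* is the list of the numbers $xz/P \bmod 1$, for $z\in B_i\setminus\{0\}$, each rounded down to a multiple of $2^{-b}$. The label of $y$ at $i$ is defined in the same way from $Nyz/P\bmod 1$. There are at most $Q=2^{bC}$ possible labels.

**Lemma 4.** *There are $\{0,1\}$-valued functions $\varphi_{i,l}$, for $1\le l\le2b$, of the labels of $x$ and $y$ at $i$, and an affine function $G:\mathbb R^{2b}\to\mathbb C$, with the following property. If $c_l=\sum_i\varphi_{i,l}$ and $c=(c_1,\dots,c_{2b})$, then every pair satisfies*

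$$|F-G(c)|\le6n2^{-b}.\tag{1}$$

*Proof.* In $w_i$, replace each phase $\xi z/P$ by the sum of its two rounded parts. The result $\hat w_i$ depends only on the two labels, and satisfies $|\hat w_i|\le1/4$ and $|\hat w_i-w_i|\le\pi2^{-b}$. The function $\ln(1+w)$ is $(4/3)$-Lipschitz on the disc $|w|\le1/4$.

Add $1/2$ to the real and imaginary parts of $\ln(1+\hat w_i)$, and approximate each to within $2^{-b}$ by a binary fraction with $b$ digits. Let the $\varphi_{i,l}$ be these $2b$ digits, and let

$$G(c)=-\frac{1+\sqrt{-1}}2\,n+\sum_{l=1}^b2^{-l}\bigl(c_l+\sqrt{-1}\,c_{b+l}\bigr).$$

The error for each $i$ is at most $(4\pi/3+\sqrt2)2^{-b}<6\cdot2^{-b}$. ∎

Next we predict the counters from a small part of the labels. Given a partition of $\{1,\dots,n\}$ into blocks $I_1,\dots,I_r$, write $c_l^{(j)}=\sum_{i\in I_j}\varphi_{i,l}$. A *violation* is a pair $(x,y)$ together with indices $j,l$ such that $|c_l^{(j)}-c_l^{(1)}|>D/r$. A pair is *exceptional* if it is part of a violation. Summing over $j$, we see that every other pair satisfies

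$$c-r\,c^{(1)}\in\{-D,\dots,D\}^{2b}.\tag{2}$$

**Lemma 5.** *In time $\tilde O(P^{1-2\delta})$ we can find a partition with blocks of size at most $2n/r$ and list all its exceptional pairs.*

*Proof.* Cut $\{1,\dots,n\}$ into $n/g$ runs of length $g$, and assign each run independently to a uniformly random block. Fix a pair, an index $l$, and $j\ne1$. Then $c_l^{(j)}-c_l^{(1)}$ is a sum of $n/g$ independent variables of mean zero in $[-g,g]$. By Hoeffding's inequality, a violation occurs with probability at most

$$2\exp\Bigl(-\frac{(D/r)^2}{2ng}\Bigr)=2\exp\Bigl(-\frac n{2C^{38}}\Bigr)\le2P^{-2\delta}.$$

The same inequality shows that all blocks have size at most $2n/r$ with probability tending to one as $P$ grows. By Markov's inequality, some assignment has blocks of this size and $O(P^{1-2\delta})$ violations.

There are $r^{n/g}=O(P^{1/10})$ assignments. We try all those with blocks of size at most $2n/r$, and keep one with the fewest violations. To count the violations for a given $j$, group the values of $x$ by their labels on $I_1\cup I_j$, and do the same for $y$. Each side has at most

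$$Q^{4n/r}=O(P^{4/C})=O(P^{1/10})\tag{3}$$

groups. The numbers $c_l^{(j)}-c_l^{(1)}$ are constant on the product of two groups. So counting takes time $\tilde O(N+P^{1/5})$ per assignment.

The same groups let us list the violations of the chosen assignment in time $\tilde O(P^{1-2\delta})$. We output each pair only for its first violation. ∎

Once $F$ is roughly known, $K$ is close to a polynomial with few monomials. For $\gamma\in\mathbb C$, consider the following power series in $w_1,\dots,w_n$:

$$e^\gamma\sum_{u=0}^d\frac1{u!}\Bigl(\sum_{i=1}^n\ln(1+w_i)-\gamma\Bigr)^u.\tag{4}$$

Let $H_\gamma$ be the polynomial formed by its terms of total degree at most $J$.

**Lemma 6.** *(a) If a pair satisfies $|F-\gamma|\le6n2^{-b}$, then $|H_\gamma(w)-K|\le\lambda^n/4$ at that pair.*

*(b) As a polynomial in the quantities $X_{i,z}=\mathbf e(\xi z/P)$, the function $H_\gamma$ has $O(P^{1/10})$ monomials. They can be computed in time $\tilde O(P^{1/5})$.*

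*Proof.* (a) Let $\kappa=6n2^{-b}$. We have $|\gamma|\le n/3+\kappa\le n/2$ and $e\kappa/d\le2^{-b/2}$. By Taylor's theorem, the value of (4) differs from $K=e^F$ by at most

$$e^{|\gamma|+\kappa}(e\kappa/d)^d\le e^n2^{-bd/2}=e^n2^{-Cn/2}\le\lambda^n/8 .$$

Now replace each $w_i$ in (4) by $\zeta w_i$. For $|\zeta|\le2$ we have $|\ln(1+\zeta w_i)|\le\ln2$, so the resulting analytic function of $\zeta$ is bounded by $e^{2|\gamma|+n\ln2}\le e^{2n}$. By Cauchy's estimate, the terms of total degree $u$ together contribute at most $e^{2n}2^{-u}$. Dropping all degrees above $J$ therefore costs at most $e^{2n}2^{-J}\le\lambda^n/8$.

(b) Each term of (4) involves at most $d$ distinct $w_i$. So each monomial involves at most $Cd$ of the at most $Cn$ variables $X_{i,z}$, and has degree at most $J$. The number of such monomials is at most

$$\Bigl(\frac{en}d\Bigr)^{Cd}\binom{J+Cd}{Cd}\le(9C^3)^{2n/C^2}=O(P^{1/10}).$$

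This bound also holds for all intermediate truncated powers, so term-by-term multiplication achieves the stated time. ∎

We can now define $\tilde K$ and finish the analysis of Algorithm 1.

*Proof of Theorem 3.* For $v\in\{-D,\dots,D\}^{2b}$, let $\Lambda_v$ be the product Lagrange polynomial that equals $1$ at $v$ and $0$ at the other points of this grid. Its total degree is $4bD$. Define

$$\tilde K=\sum_{v\in\{-D,\dots,D\}^{2b}}\Lambda_v\bigl(c-r\,c^{(1)}\bigr)\;H_{G(v+r\,c^{(1)})}(w).\tag{5}$$

Since $b$ is a constant, this sum has $\tilde O(1)$ terms.

*Correctness.* At a pair that is not exceptional, Eq. (2) gives $\tilde K=H_{G(c)}(w)$. By Eq. (1) and Lemma 6(a), we get $|\tilde K-K|\le\lambda^n/4$ there. The exceptional pairs are corrected in Step 3. Hence $(Z_1+Z_2)/P$ is within $\lambda^n/4$ of $Z$.

*Step 3.* At a single pair, $K$ and each term of (5) can be evaluated in time $\tilde O(1)$. For $H_\gamma(w)$, compute the univariate series in $\zeta$ from the proof of Lemma 6 up to degree $J$, and add its coefficients. So Step 3 takes time $\tilde O(P^{1-2\delta})$.

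*Step 2.* Group the values of $x$, and those of $y$, by their labels on $I_1$. There are at most $Q^{4n/r}=O(P^{1/10})$ products of two groups. Fix one of them, so that $c^{(1)}$ is constant, and fix $v$.

Each counter $c_l$ is a linear combination of the at most $nQ^2$ indicators

$$[\text{the label of }x\text{ at }i\text{ is }\alpha]\cdot[\text{the label of }y\text{ at }i\text{ is }\alpha'].$$

Thus $\Lambda_v(c-rc^{(1)})$ is a polynomial of degree at most $4bD$ in these indicators. Its number of monomials is at most

$$\binom{nQ^2+4bD}{4bD}\le(C^7Q^2)^{4n/C^7}\le2^{12n/C^2}=O(P^{1/10}),$$

and it can be expanded in time $\tilde O(P^{1/5})$.

Together with Lemma 6(b), this writes the term of (5) as a linear combination of $O(P^{1/5})$ monomials in the indicators and the $X_{i,z}$. Each indicator, each $X_{i,z}$, and the weight $\mathbf e(-\xi t/P)$ has the form $f(x)f'(y)$. So does any product of them, which can therefore be summed over the two groups in time $\tilde O(N)$. In total, Step 2 takes time $\tilde O(P^{1/10}\cdot P^{1/5}\cdot N)=\tilde O(P^{4/5})$.

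*Precision.* Every quantity above is a sum of at most $2^{n^{O(1)}}$ products of $n^{O(1)}$ factors. Each factor has absolute value at most $2^{n^{O(1)}}$, and is a Gaussian rational, a root of unity, or $e^\gamma$ for a Gaussian dyadic rational $\gamma$ with $|\gamma|=O(n)$. Fixed-point arithmetic with $n^{O(1)}$ bits therefore keeps the additional error below $\lambda^n/12$. This costs a factor $\tilde O(1)$. ∎

## 3 FPTAS

We return to $k$-SSR, and write OPT for the optimal ratio. Let $E=\lceil100/\epsilon\rceil$, and set

$$M=\lceil5k^2\ln E\rceil,\qquad m=M+k .$$

By increasing $E$ to a constant depending on $k$ if necessary, we may assume that $m\le E$. From now on, $\tilde O$ hides powers of $\log E$. A *window* is a sub-instance consisting of $\min(m,n)$ consecutive numbers.

The proof of Theorem 1 uses four lemmas. The first three show that it is enough to solve the windows, and the fourth connects a window to Theorem 3.

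**Lemma 7.** *Let $b_1,\dots,b_M$ be positive integers whose total is less than an integer $V$. If $M\ge k^2\ln V$, then there are $k$ pairwise disjoint nonempty index sets with equal sums.*

*Proof.* View $x\in\mathbb Z_k^M$ as a partition of the indices into $k$ parts, and color it by the list of the $k$ part sums. The total is fixed, so there are at most $V^{k-1}$ colors. Since $(k/(k-1))^M>e^{M/k}\ge V^k$, some color class $\mathcal F$ has more than $(k-1)^M$ members.

Let $A$ be the matrix indexed by $\mathbb Z_k$ with $A(j,j)=1$, $A(j,j+1)=-1$, and zeros elsewhere. Its rows sum to zero, so its Kronecker power $A^{\otimes M}$ has rank at most $(k-1)^M$. The submatrix of $A^{\otimes M}$ on $\mathcal F\times\mathcal F$ has ones on the diagonal, and it is too large to be the identity. Hence there are distinct $x,y\in\mathcal F$ with $y-x\in\{0,1\}^M$.

Let $S_j=\{i:x_i=j,\ y_i=j+1\}$ for $j\in\mathbb Z_k$. In passing from $x$ to $y$, part $j$ loses $S_j$ and gains $S_{j-1}$, and its sum does not change. So the disjoint sets $S_j$ all have the same sum. This sum is positive because $x\ne y$. ∎

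The next lemma is a variant of [7, Theorem 9].

**Lemma 8.** *Every instance has an optimal solution of the following form. Let $\mu$ be its smallest sum, and let $h$ be the number of indices $i$ with $a_i<2\mu$. For some $0\le q\le k-1$, the solution consists of the singletons $\{h+1\},\dots,\{h+q\}$ and of $k-q$ subsets of $\{1,\dots,h\}$ with sums in $[\mu,2\mu)$.*

*Proof.* Take an optimal solution for which the sum of the used indices is least. Suppose a set has sum at least $2\mu$ and at least two elements. Deleting its smallest number leaves a sum of at least $\mu$ and does not increase the ratio, a contradiction. So the sets with sum at least $2\mu$ are singletons above $h$, and the other sets lie in $\{1,\dots,h\}$.

If an index above $h$ were unused while a larger index were used, we could exchange them without increasing the ratio. This again contradicts the choice of the solution. ∎

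**Lemma 9.** *Some window has optimal ratio at most $\mathrm{OPT}/(1-4/E)$.*

*Proof.* Suppose first that $a_{i+M}\le E^2a_i$ for some $i$. For $i\le u<i+M$, let $b_u=\lfloor Ea_u/a_i\rfloor$. These integers lie in $[E,E^3]$, so their total is less than $V=E^5$. Lemma 7 gives $k$ disjoint nonempty sets with equal $b$-sums. Since $b_u\le Ea_u/a_i\le(1+1/E)b_u$, their ratio in the original numbers is at most $1+1/E$, which suffices.

Otherwise $a_{i+M}>E^2a_i$ whenever $i+M\le n$. Take the solution of Lemma 8. The numbers with index at most $h-M$ have total at most

$$\sum_{u\ge1}M\cdot\frac{2\mu}{E^{2u}}\le\frac{4\mu}E .$$

Deleting them leaves every sum at least $(1-4/E)\mu$, and increases no sum. The remaining indices lie between $h-M+1$ and $h+k-1$, so they fit in a window. ∎

**Remark** It matters that $m$ is $O(\log E)$, with no extra factor such as $\log\log E$. The saving in Theorem 3 is polynomial only when $C$ is a constant.

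Now let $a_1,\dots,a_h$ be at most $m$ positive rationals, each at most $2m$. Consider $k'\le k$ disjoint sets of them, possibly empty, with sums $s=(s_1,\dots,s_{k'})$. A *test* is a system

$$\ell_j(s)\in[\alpha_j,\beta_j]\quad(1\le j\le k-1),\qquad s_1\ge\tau,\tag{6}$$

where the $\ell_j$ are linear forms with coefficients in $[-2,2]$. A test with fewer forms is padded with the condition $0\in[0,0]$. Sets *pass* the test if they satisfy the first $k-1$ conditions up to an additive error $1/E$, and the last one up to an additive error $1/4$.

**Lemma 10.** *There is an absolute constant $c_1$ such that the following holds with $\delta=(c_1k)^{-38}$. In time $\tilde O(E^{(k-1)(1-\delta)})$ we can either find sets that pass a given test, or correctly report that (6) has no exact solution.*

*Proof.* Each index $i$ has $k'+1$ options, and we give each option a vector with coordinates $0,\dots,k-1$. Leaving $i$ unused gives the zero vector. Putting $i$ in set $u$ gives the following vector.

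- For $j\ge1$, coordinate $j$ is $\lfloor mE\,\ell_{j,u}\,a_i\rfloor$, where $\ell_{j,u}$ is the coefficient of $s_u$ in $\ell_j$.
- Coordinate $0$ is $\lfloor4ma_i\rfloor$ if $u=1$, and zero otherwise.

The sum $y$ of the chosen vectors satisfies

$$mE\,\ell_j(s)-m\le y_j\le mE\,\ell_j(s),\qquad 4ms_1-m\le y_0\le4ms_1 .$$

We search for a choice with $y_j\in[mE\alpha_j-m,\ mE\beta_j]$ for $j\ge1$, and $y_0\ge4m\tau-m$. Every exact solution of (6) is such a choice, and every such choice passes the test.

We always have $|y_j|\le5m^3E$ for $j\ge1$, and $0\le y_0\le8m^3$. Intersecting with these ranges, the condition on each coordinate becomes $y_j\in[\alpha_j',\beta_j']$ with integer endpoints. If one of these intervals is empty, we report that there is no solution.

Otherwise, choose $O(\log E)$ integers whose subset sums are exactly $0,1,\dots,\beta_j'-\alpha_j'$; initial powers of two and one remainder will do. For each of them, add a two-option choice that contributes either this integer or zero to coordinate $j$. The task is now to reach the vector $\beta'$ exactly.

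Choose powers of four $U_0\in(20m^3,80m^3]$ and $U_1,\dots,U_{k-1}\in(20m^3E,80m^3E]$. In coordinate $j$, every attainable sum differs from $\beta_j'$ by less than $U_j$. Map a vector $y$ to

$$\sum_{j}y_j\prod_{u<j}U_u\pmod P,\qquad P=U_0U_1\cdots U_{k-1}.$$

Comparing coordinates from the lowest upward shows that an attainable sum has the same image as $\beta'$ only if it equals $\beta'$.

We have obtained a multiple-choice sum problem with $E^{k-1}\le P=\tilde O(E^{k-1})$. Its sets have size at most $k+1$. Their number is at most an absolute constant times $k^2\log E$, and hence at most $c_1k\log P$ for a large enough integer $c_1$. Apply Theorem 3 with $C=c_1k$. ∎

A test constrains only $k-1$ forms accurately, although the sets have $k$ sums. Algorithm 2 shows that this is enough, even when OPT is far from $1$. A value in a binary search *succeeds* if one of its tests returns sets.

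**Algorithm 2** FPTAS($a_1,\dots,a_n,\epsilon$)

1. For each window, renumber its elements from $1$. Carry out Steps 2 and 3 for all $p\le h$ with $a_h<2ma_p$, and all $0\le q\le k-1$ such that $h+q$ is in the window. In these steps, all numbers are divided by $a_p$ and the tests use $a_1,\dots,a_h$.
2. If $q\ge1$, binary search for a large successful $u\in\{1,1+1/E,\dots,m\}$. The test has $k-q$ sets, $\tau=0$, and the conditions $s_j\in[u,a_{h+q}]$ for $1\le j\le k-q$. Record the sets found, together with $\{h+1\},\dots,\{h+q\}$.
3. If $q=0$, binary search for a small successful $R\in\{1,1+1/E,\dots,2\}$. For a given $R$, run one test for each $\Gamma\subseteq\{2,\dots,k\}$ and each multiple $\theta$ of $1/4$ in $[1/2,m]$. The test has $k$ sets and the conditions below. Record the sets found.
$$s_j-s_1\in[0,(R-1)\theta]\ \ (j\in\Gamma),\qquad Rs_1-s_j\in[0,(R-1)\theta]\ \ (j\notin\Gamma,\ j\ge2),\qquad s_1\ge\theta+\tfrac14 .$$
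4. Among the recorded solutions in which all $k$ sets are nonempty, return one with the smallest ratio.

*Proof of Theorem 1.* The algorithm runs $\tilde O(1)$ tests for each of at most $n$ windows. By Lemma 10, its time is $O(n/\epsilon^{k-1-\delta_k})$ with $\delta_k=(k-1)(c_1k)^{-38}/2$.

For the approximation guarantee, take the window of Lemma 9 and let $\rho$ be its optimal ratio. Apply Lemma 8 to this window to get $\mu$, $h$ and $q$. Let $p$ be the largest index in a set of sum $\mu$. After dividing by $a_p$ we have $1\le\mu\le m$ and $a_h<2m$, so Step 1 considers this choice.

*Case $q\ge1$.* Here $\rho=a_{h+q}/\mu$. Every $u\le\mu$ succeeds, because the optimal sets solve its test exactly. A value can thus fail only if it exceeds $\mu$, so the binary search ends at a successful $u>\mu-1/E$. All $k$ recorded sums lie in $[\mu-2/E,\ a_{h+q}+1/E]$. Their ratio is at most $\rho(1+1/E)/(1-2/E)$.

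*Case $q=0$.* Here $\rho<2$. We claim that every $R\ge\rho$ succeeds. Number the optimal sets so that $s_1=\mu$. Every $s_j$ lies in $[\mu,R\mu]$, and so it is within $(R-1)\mu/2$ of one endpoint. Let $\Gamma$ consist of the $j\ge2$ for which the lower endpoint is at least as close as the upper one. The interval $[\mu/2,\mu-1/4]$ has length at least $1/4$, so it contains an admissible $\theta$. The optimal sets solve this test exactly, which proves the claim. The binary search therefore ends at a successful $R\le\rho+1/E$.

Sets that pass a test for this $R$ have $s_1\ge\theta\ge1/2$, and hence $(R-1)\theta\le(R-1)s_1$. Whichever condition applies to $j$, it follows that

$$s_1-1/E\le s_j\le Rs_1+1/E .$$

Their ratio is thus at most $R(1+2/E)/(1-2/E)$.

In both cases the recorded sets have positive sums, so they are nonempty. The ratio returned is at most

$$\frac{(1+1/E)(1+2/E)}{(1-2/E)(1-4/E)}\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.\qquad∎$$

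**Remark** The exact problem of [4] can be solved within the same exponent. Given $n$ positive integers of size at most $W$, Lemma 7 lets us discard all but $O(k^2\log W)$ of them without changing the answer. Take $1/\epsilon$ to be twice the total of those that remain. Theorem 1 then finds $k$ disjoint nonempty sets with equal sums, or shows that none exist, in time $O(n)+W^{k-1-\delta_k}\,\mathrm{polylog}\,W$.

## 4 Equivalence with Subset Sum

We now prove Theorem 2. One direction reuses Section 3. The other uses digit gadgets in the style of the NP-hardness proofs in [1, 4].

*Proof of Theorem 2.* Assume (b). Each test in Algorithm 2 is a multiple-choice sum problem with $O(\log E)$ sets of size at most $k+1$. Represent the residues by integers in $[0,P)$, and try the $O(\log E)$ possible integer values of the target. Give each set its own high-order digit in base $k+2$, in which its elements and the target have a $1$. The result is a Subset Sum instance with $O(\log E)$ numbers of $O(\log E)$ bits. By (b) it can be solved in time $E^{O(\eta)}$, and repetition makes the errors negligible. This proves (a).

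Now assume (a), and take a Subset Sum instance with $n$ numbers. Reduce it modulo a random prime with $O(n+\log|I|)$ bits. With high probability, none of the $2^n$ subsets becomes a false solution. Try the at most $n$ possible integer targets $t$. For each, append the number $|2t-\sigma|$, where $\sigma$ is the current total, and double all numbers.

After renaming, we must decide whether $\sum_i\pm c_i=0$ for some choice of signs. Here $c_1,\dots,c_n$ are nonnegative integers with even total $\sigma\le2^{O(n)}|I|^{O(1)}$. Let $U=k\sigma+1$.

For $k=2$, use the numbers $c_i+U5^i$ and $2U5^i$ for all $i$, and the number $U\sum_i5^i$. Give them coefficients $x_i$, $y_i$ and $-z$ in $\{-1,0,1\}$. The combination vanishes exactly when $\sum_ix_ic_i=0$ and $x_i+2y_i=z$ for all $i$. If $z=0$, all coefficients vanish. If $z=\pm1$, every $x_i$ is $\pm1$, and any such signs can be completed by suitable $y_i$. So two disjoint nonempty sets with equal sums exist exactly when the required signs do.

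For $k\ge3$, use the numbers $c_i+U(k+1)^i$ and $U(k+1)^i$ for all $i$, and $k-2$ copies of

$$T=\sigma/2+U\sum_i(k+1)^i .$$

No carries occur, and each digit $i$ is present in exactly $k$ numbers. Suppose $k$ disjoint nonempty sets have equal sums. Some digit is positive in all of them, so a copy of $T$ is used. Then every digit is positive in all of them, and so equals $1$. Thus the copies of $T$ form $k-2$ of the sets, and the other two split the $c_i$ into equal halves. Conversely, such a split gives $k$ sets of sum $T$.

In both cases the new numbers have total $\Sigma\le2^{O(n)}|I|^{O(1)}$. A ratio other than $1$ is at least $1+1/\Sigma$, so an approximation with $\epsilon=1/(2\Sigma)$ decides the instance. By (a) this takes time $|I|^{O(1)}2^{O(\eta n)}$, which proves (b). ∎

## 5 Conclusion

For every fixed $k$, the $k$-subset-sums ratio problem has an FPTAS that is linear in $n$ and polynomially faster than the $1/\epsilon^{k-1}$ dynamic program. The saving $\delta_k$ is tiny and we have not optimized it, so the algorithm is of theoretical interest only. By Theorem 2, the exponent cannot be brought arbitrarily close to zero without a subexponential algorithm for Subset Sum. We do not know whether it can be lowered to $(1-c)k$ for an absolute constant $c>0$ and all large $k$.

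A natural step would be to sharpen Lemma 7. Take $\lfloor k/2\rfloor$ copies of each of $1,2,4,\dots,2^u$. No $k$ disjoint nonempty sets have equal sums here, because all numbers up to the largest one used add up to less than $k$ times that number. So the factor $k^2$ in Lemma 7 cannot be reduced below order $k$, and it would be interesting to know whether order $k$ is the truth.
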